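# FINITE DIFFERENCES THAT GIVE SECOND ORDER OPTIMALITY CONDITIONS IN NONSMOOTH UNCONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Ginchev and Guerraggio gave a second order sufficient condition for a strict local minimum of an arbitrary function on a finite dimensional space. It uses three-point differences with a movable inner node. We find all enlargements of their family of differences, with uniformly bounded nodes, for which the condition remains sufficient. This is done for arbitrary functions and for lower semicontinuous functions. For a single difference with any finite set of real nodes we determine exactly when the condition is sufficient for Lipschitz functions, and when for continuous functions. The decisive requirement is positive definiteness of the reciprocal of the symbol of the difference. In all these cases the condition yields quadratic growth with a sharp constant.

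*Keywords:* second order optimality conditions, nonsmooth optimization, Riemann type derivatives, positive definite functions.

*AMS subject classification:* 49J52, 90C30, 26A24.

## 1 Introduction

The second derivative of a smooth function can be computed from many finite difference formulas, and all of them give the same test for a minimum. For a nonsmooth function the tests differ, and some are false. Ginchev and Guerraggio [6] proved that the forward second difference gives a correct test for an arbitrary function $f$ on a finite dimensional space. Their main result [6, Theorem 2] allows the points $x_0$, $x_0+\gamma tv$, $x_0+tv$, where $\gamma\in(0,q)$, $q<1$, may be chosen anew for every $t$ and $v$. We ask which other differences can be used.

Section 2 attaches a lower derivative and a test to any family of differences with uniformly bounded nodes. Section 3 treats one fixed difference, with coefficients $a_j$, nonzero nodes $b_j$ and symbol $P(z)=\sum a_j|b_j|^z$. By Theorem 1, its test is correct for Lipschitz functions if and only if the nodes are positive, $P>0$ on $(1,2]$, and $1/P(2+iy)$ is positive definite. For continuous functions one more condition, on the zeros of $P$ in $(0,1]$, is necessary and sufficient. Section 4 makes these criteria explicit in examples. For instance, the standard forward formulas with three and four points give correct tests, and those with five or more points do not.

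Section 5 contains the extension of [6, Theorem 2] and its converse (Theorems 2 and 3). An enlargement of the family from [6] gives a correct test for arbitrary functions exactly when all nodes are positive, each difference has its only positive coefficient $a_j$ at the node $1$, and these coefficients are bounded. For lower semicontinuous functions the last requirement is replaced by a lower bound on $P(3)$. In particular, the restriction $q<1$ can be dropped for such functions, but not in general. Section 6 shows that the corresponding necessary condition, for Borel functions and positive nodes, requires no positive definiteness.

One question is answered only in part. For a single difference and completely arbitrary functions, we obtain the classification only when there are at most three nonzero nodes, when the nodes are generic, or when the difference is a standard forward formula.

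Minimizers with growth of a given order were characterized by Studniarski [13]. Further conditions of any order for arbitrary functions are due to Ginchev [5] and Ivanov [8]. The derivatives in these works come from the Taylor formula. Dini type conditions for $C^{1,1}$ and $\ell$-stable functions are given in [7] and [1], and La Torre [9] uses Peano and Riemann derivatives for $C^{1,1}$ data. No test that implies quadratic growth can detect more minimizers than Studniarski's. Our results determine when a finite difference quotient bounds his second order derivative from below.

The closest work on general differences concerns a two-sided problem going back to Marcinkiewicz and Zygmund [11]: when do $g(t)=o(t)$ and $\sum a_jg(b_jt)=o(t^2)$ imply $g(t)=o(t^2)$? Fejzić [3] solved it for geometric nodes, and Fejzić and Freiling [4] for three nodes. Our problem is one-sided and has a different answer. For example, $g(5t)-2g(2t)+g(-t)$ has the two-sided property [4], but gives a false test by Theorem 1.

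## 2 Directional derivatives generated by differences

Let $X$ be a finite dimensional real normed space with unit sphere $S$. Let $f:X\to\mathbb R\cup\{+\infty\}$ and $x_0\in\operatorname{int}\operatorname{dom}f$. We always write $g(x)=f(x_0+x)-f(x_0)$.

A *difference* is an expression

$$Dg(x)=\sum_{j=1}^m a_j\,g(b_jx),\qquad \sum a_jb_j=0,\qquad \sum a_jb_j^2=2, \tag{1}$$

with nonzero real *coefficients* $a_j$ and distinct nonzero real *nodes* $b_j$. Thus $f(x_0)$ enters with the factor $-\sum a_j$, and $0$ is not counted as a node. The *symbol* of $D$ is

$$P(z)=P_D(z)=\sum a_j|b_j|^z .$$

The difference $D$ multiplies $\|x\|^z$ by $P(z)$. We have $P(2)=2$, and $P(1)=0$ if the nodes are positive.

A *family* is a nonempty set $\mathcal D$ of differences whose nodes lie in one interval $[-M,M]$, $M\ge1$. A single difference is identified with a one-element family. Put

$$f'_-(x_0,u)=\liminf_{t\to+0,\,v\to u}\frac{g(tv)}t,\qquad d^2f(x_0,u)=\liminf_{t\to+0,\,v\to u}\frac{2g(tv)}{t^2},$$

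$$f''_{\mathcal D}(x_0,u)=\liminf_{t\to+0,\,v\to u}\ \sup_{D\in\mathcal D}\frac{Dg(tv)}{t^2}.$$

The point $x_0$ is *stationary* if $f'_-(x_0,u)\ge0$ for all $u\ne0$. We study the following test.

**Condition $(T_{\mathcal D})$.** Every $u\neq0$ satisfies either $f'_-(x_0,u)>0$, or $f'_-(x_0,u)=0$ and $f''_{\mathcal D}(x_0,u)>0$.

The family is *admissible* for a class of functions if, for every $X$ and every $f$ in the class, $(T_{\mathcal D})$ implies that $x_0$ is a strict local minimizer. The words Lipschitz, continuous and lower semicontinuous refer to a neighborhood of $x_0$. In all counterexamples $x_0=0$ and $f(0)=0$.

For $0<\gamma<1$ and $0<q\le 1$ let

$$\Gamma_\gamma g(x)=\frac2{1-\gamma}\Big(g(x)-\frac{g(\gamma x)}\gamma\Big),\qquad \mathcal G_q=\{\Gamma_\gamma:0<\gamma<q\}. \tag{2}$$

Theorem 1 of [6] says that $\Gamma_{1/2}$ is admissible for all functions. Theorem 2 of [6] says the same of $\mathcal G_q$ for $q<1$, and lets $q$ depend on $u$.

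Our sufficient conditions follow from the inequality

$$d^2f(x_0,u)\ge f''_{\mathcal D}(x_0,u),\qquad u\in S. \tag{3}$$

**Lemma 1.** *If $(T_{\mathcal D})$ and (3) hold, then*

$$\liminf_{x\to0}\frac{2g(x)}{\|x\|^2}\ \ge\ \inf\{f''_{\mathcal D}(x_0,u):u\in S,\ f'_-(x_0,u)=0\}\ >\ 0. \tag{4}$$

*Proof.* This is the usual compactness argument, cf. [13]. Both derivatives in (4) are lower semicontinuous in $u$, and $f'_-\ge0$ on $S$. So the infimum is taken over a compact set and is positive, with $\inf\emptyset=+\infty$.

Suppose the left side $\ell$ of (4) is less than $+\infty$. It is the limit along some sequence $t_kv_k$ with $t_k\to+0$ and $v_k\to u$ in $S$. Then $f'_-(x_0,u)=0$ and $\ell\ge d^2f(x_0,u)\ge f''_{\mathcal D}(x_0,u)$. $\square$

The constant in (4) is sharp, since equality holds for $g(x)=\|x\|^2$.

We next reduce (3) to a problem on rays. Let the nodes be positive and $x_0$ stationary. Fix $u\in S$ and a real $c$ with $2c<f''_{\mathcal D}(x_0,u)$, and put

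$$\psi_v(t)=g(tv)/t-ct .$$

Then $t\sum a_jb_j\psi_v(b_jt)=Dg(tv)-2ct^2$. Hence there are $\delta>0$ and a bounded neighborhood $U\not\ni0$ of $u$ such that, for all $v\in U$,

$$-1\le\psi_v<\infty\ \text{ on }(0,2M\delta],\qquad \liminf_{t\to+0}\psi_v(t)\ge0, \tag{5}$$

$$\text{for each }t\in(0,\delta)\text{ some }D\in\mathcal D\text{ satisfies }\sum a_jb_j\psi_v(b_jt)\ge0. \tag{6}$$

We take $\delta$ so small that the points involved lie in a closed ball on which $f$ has the assumed regularity. To prove (3) it suffices to find $C,\eta>0$, independent of $v\in U$, with

$$\psi_v(t)\ge-Ct^{1+\eta},\qquad 0<t<\delta, \tag{7}$$

because this gives $d^2f(x_0,u)\ge2c$.

## 3 Sufficient conditions, fixed difference

Consider the following properties of the symbol.

- **(P1)** $P>0$ on $(1,2]$.
- **(P2)** $P(2+iy)\ne0$ for real $y$, and the function $y\mapsto1/P(2+iy)$ is positive definite.
- **(P3)** $P'(1)\ne0$, and $P$ has no zero in $(0,1)$.

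Positive definiteness means that all finite matrices $\big(1/P(2+i(y_k-y_l))\big)_{k,l}$ are positive semidefinite.

**Theorem 1.** *Let $D$ be a difference.*

*(i) $D$ is admissible for Lipschitz functions if and only if its nodes are positive and (P1), (P2) hold. The same criterion applies to the larger class of continuous functions with $g(x)=O(\|x\|)$.*

*(ii) $D$ is admissible for continuous functions if and only if its nodes are positive and (P1), (P2), (P3) hold.*

*If $D$ is admissible for one of these classes, then (3) holds for the functions of that class whenever $x_0$ is stationary. Hence $(T_D)$ implies (4).*

The proof needs four lemmas. For a measure or a function $k$ on $\mathbb R$ write $\hat k(z)=\int e^{z\beta}k(d\beta)$. Convolution with $k$ multiplies the function $e^{-zy}$ by $\hat k(z)$. We use two elementary facts.

First, let $k$ be a finite signed measure with compact support, and let $\hat k(r)=0$ for a real $r$. Then $\hat k(z)/(z-r)$ is the transform of the bounded, compactly supported function

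$$k_1(\beta)=-e^{-r\beta}\int_{(-\infty,\beta]}e^{rs}k(ds),\qquad\text{and}\qquad k=-k_1'-rk_1. \tag{8}$$

Second, a real trigonometric polynomial $p$ with arbitrary real frequencies is almost periodic. Hence $\liminf_{s\to\pm\infty}p(s)=\inf p$.

**Lemma 2.** *Let $R(z)=\sum_{k=1}^Nr_ke^{\lambda_kz}$, where $N\ge2$, $\lambda_1>\dots>\lambda_N$ and the $r_k$ are nonzero reals. Let $R>0$ on an open interval $J$, and let $1/R(s+iy)$ be finite and positive definite in $y$ for some $s\in J$. Then there is a positive measure $\mu$ with $\hat\mu(z)=1/R(z)$ for $\operatorname{Re}z\in J$.*

*If $J$ is unbounded above, then, after collecting equal exponents, all coefficients of*

$$\frac{e^{-\lambda_1z}}{r_1}\sum_{n\ge0}\Big(-\sum_{k\ge2}\frac{r_k}{r_1}e^{(\lambda_k-\lambda_1)z}\Big)^n \tag{9}$$

*are nonnegative. In particular $r_2<0$.*

*Proof.* Bochner's theorem gives $\mu\ge0$ with $\hat\mu=1/R$ on the line $\operatorname{Re}z=s$. This function is analytic near $s$. By the theorem on analytic characteristic functions [10, Theorem 7.1.1], the integral $\hat\mu$ converges in a maximal open vertical strip containing that line, and the real boundary points of the strip are singular points of $\hat\mu$. In the strip $R\hat\mu=1$. Since $1/R$ is regular at every point of $J$, the strip contains $J$.

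On a vertical line far to the right, (9) converges absolutely to $1/R$. By uniqueness of Fourier transforms, its coefficients are the masses of $\mu$. The coefficient with exponent $\lambda_2-2\lambda_1$ is $-r_2/r_1^2$. $\square$

The next lemma is a continuous analogue of Poincaré's device [12] of removing sign changes from a polynomial by a multiplier.

**Lemma 3.** *Let $k$ be a bounded measurable function with compact support, and let $\hat k>0$ on $[\alpha_1,\alpha_2]$, $\alpha_1<\alpha_2$. Then there are $c_0>0$ and a continuous function $W$, lying between two positive multiples of $\min(e^{-\alpha_1y},e^{-\alpha_2y})$, such that $k*W\ge c_0W$.*

*Proof.* Put $W=e^{-V}$, where $V(y)=\theta^{-1}\log(e^{\theta\alpha_1y}+e^{\theta\alpha_2y})$ and $\theta>0$. Then $\alpha_1\le V'\le\alpha_2$ and $0\le V''\le\theta(\alpha_2-\alpha_1)^2$. So, uniformly in $y$,

$$\frac{(k*W)(y)}{W(y)}=\int k(\beta)e^{V(y)-V(y-\beta)}d\beta=\hat k(V'(y))+O(\theta).$$

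Take $\theta$ small. $\square$

For a difference with positive nodes, let $\nu$ be the signed measure with mass $a_jb_j$ at $\log b_j$. Then $\hat\nu(z)=P(1+z)$. Under (P1) and (P2), Lemma 2 gives $\eta>0$ and a measure $\mu\ge0$ with

$$\hat\mu(z)=1/\hat\nu(z),\qquad 0<\operatorname{Re}z\le1+\eta. \tag{10}$$

In particular, $\nu*\mu$ is the unit mass at $0$.

The following minimum principle is the main step. Its proof follows the pattern of the Riesz decomposition and the Choquet–Deny theorem [2] for random walks, although $\nu$ need not come from a random walk. We write $h^-=\max(-h,0)$.

**Lemma 4.** *Let the nodes be positive and let (P1), (P2) hold. Let $\varphi$ be continuous on $\mathbb R$ and vanish on a left half-line. Suppose that $\liminf_{y\to+\infty}\varphi(y)\ge0$ and that $h=\nu*\varphi$ is nonnegative on $(0,\infty)$. Assume also one of the following:*

*(a) $\sup_y\int_y^{y+1}|\varphi|<\infty$;*

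*(b) (P3) holds and $\varphi(y)=o(e^y)$ as $y\to+\infty$.*

*Then $\varphi\ge-\mu*h^-$.*

*Proof.* **Step 1: (b) implies (a).** Let $l\ge0$ be the order of the zero of $\hat\nu$ at $-1$. By (8) there are bounded, compactly supported functions $k_0,\dots,k_l$ with

$$\hat\nu(z)=z(z+1)^{l-i}\,\hat k_i(z).$$

The functions $F_i=k_i*\varphi$ are $o(e^y)$ at $+\infty$. They satisfy $-F_l'=h$ and $F_i-F_i'=F_{i+1}$ for $i<l$.

The function $F_l$ vanishes on a left half-line and is nonincreasing on $(0,\infty)$. Hence $F_l\le C$ on $\mathbb R$ for some $C\geq 0$. If $F_{i+1}\le C$, then

$$e^{-y}F_i(y)=\lim_{T\to\infty}\int_y^Te^{-s}F_{i+1}(s)\,ds\le Ce^{-y}.$$

By induction, $k_0*\varphi\le C$.

By (P1) and (P3), $\hat k_0>0$ on some interval $[-1-\varepsilon,\varepsilon]$, $\varepsilon>0$. Take $W$ from Lemma 3 for this interval, and choose a constant $A$ with $\varphi+A\ge0$. Then

$$c_0\,W*(\varphi+A)\le W*k_0*(\varphi+A)\le\big(C+A\hat k_0(0)\big)\int W .$$

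All integrals here converge absolutely, by the decay of $W$ and the growth assumption on $\varphi$. Since $W$ is positive and continuous, (a) follows.

**Step 2: an estimate of $\mu*|h|$.** Assume (a). Let $n\ge1$ be the order of the zero of $\hat\nu$ at $0$. By (8), $\hat\nu(z)=z^n\hat k(z)$ with $k$ bounded and compactly supported. By (P1), $\hat k(0)>0$. The function $F=k*\varphi$ is bounded, and $(-1)^nF^{(n)}=h$.

Take a smooth nondecreasing $\zeta$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $T\ge2$ put

$$\zeta_T(y)=y^{n-1}\zeta(y)\big(1-\zeta(y/T)\big).$$

The derivative $\zeta_T^{(n)}$ is $O(1)$ on $[1,2]$, is $O(1/T)$ on $[T,2T]$, and vanishes elsewhere. So $\int h\zeta_T=\int F\zeta_T^{(n)}$ is bounded in $T$. Since $h\ge0$ on $(0,\infty)$, we get $\int_0^\infty y^{n-1}h(y)\,dy<\infty$.

Let $E(\beta)=|\beta|^{n-1}/(n-1)!$ for $\beta<0$, and $E(\beta)=0$ otherwise. As $h$ vanishes on a left half-line, the function

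$$(E*|h|)(y)=\int_y^\infty\frac{(s-y)^{n-1}}{(n-1)!}|h(s)|\,ds$$

is $O((1+|y|)^{n-1})$ and tends to $0$ as $y\to+\infty$.

We have $\mu*k=E$ almost everywhere, since both sides have the transform $z^{-n}$ for $0<\operatorname{Re}z<1$. Take $W$ from Lemma 3 for $k$ and a small interval $[-\varepsilon,\varepsilon]$. Because $\mu\ge0$,

$$c_0\,\mu*W\le\mu*k*W=E*W .$$

Fubini's theorem applies here because $\hat\mu(\varepsilon)<\infty$. Convolving with $|h|$ gives $c_0W*(\mu*|h|)\le W*(E*|h|)$. By dominated convergence,

$$\int_y^{y+1}\mu*|h|\quad\text{is } O((1+|y|)^{n-1})\text{ and tends to }0\text{ as }y\to+\infty. \tag{11}$$

**Step 3: the remainder is nonnegative.** Put $\Phi=\varphi-\mu*h$. Then $\nu*\Phi=0$ almost everywhere. By (a) and (11), the integrals $\int_y^{y+1}|\Phi|$ grow at most polynomially and are bounded for $y\ge0$. Moreover $\int_y^{y+1}\Phi^-\to0$ as $y\to+\infty$.

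Let $\rho\ge0$ be a Schwartz function with integral $1$ and compactly supported Fourier transform. Then $\rho*\Phi$ is bounded on $[0,\infty)$ and has a nonnegative lower limit at $+\infty$.

The Fourier transform of $\nu$ is a nonzero entire function, and it annihilates the Fourier transform of the tempered distribution $\Phi$. Hence the Fourier transform of $\rho*\Phi$ has finite support. This means that $\rho*\Phi$ is a finite sum $\sum p_l(y)e^{i\theta_ly}$ with polynomials $p_l$ and distinct real $\theta_l$.

The $p_l$ are constants. Otherwise division by the highest power of $y$ would produce a nonzero trigonometric polynomial tending to $0$ at $+\infty$. Almost periodicity now gives $\rho*\Phi\ge0$ everywhere.

Replace $\rho(y)$ by $N\rho(Ny)$ and let $N\to\infty$. We obtain $\Phi\ge0$, and therefore $\varphi\ge-\mu*h^-$, almost everywhere. Both sides of the last inequality are continuous, since $h^-$ is continuous with compact support. So it holds everywhere. $\square$

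The last lemma adapts Peano's classical example of a point that is a minimizer along every line without being a local minimizer.

**Lemma 5.** *Let the nodes of $D$ be positive. If $P(r)=0$ for some $r<1$, then $D$ is not admissible for the class of all functions. If (P3) fails, then $D$ is not admissible for continuous functions.*

*Proof.* For $s>0$ put

$$G(s)=s^2-3s+s^r\quad\text{if }P(r)=0,\ r<1,$$

$$G(s)=s^2-2s-s\log s\quad\text{if }P'(1)=0 .$$

In either case $DG(s)=2s^2$, $G(1)=-1$ and $G(s)\ge-Cs^2$ for some $C>0$.

In the Euclidean plane, for $t>0$ and $v\in S$, put $\tau=|v_2|$ and

$$f(tv)=\tau^2G(t/\tau)\quad(\tau>0),\qquad f(tv)=t^2\quad(\tau=0).$$

Then $f(x)\ge-C\|x\|^2$ and $Df(x)=2\|x\|^2$, so $(T_D)$ holds. But $f(\tau v)=-\tau^2$, so $0$ is not a local minimizer.

Explicitly, $f(tv)$ equals $t^2-3\tau t+\tau^{2-r}t^r$ or $t^2-2\tau t-\tau t\log t+t\tau\log\tau$. The first function is continuous if $0<r<1$, and the second is always continuous. $\square$

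*Proof of Theorem 1.* **Sufficiency.** We prove (7). Let $\chi$ be continuous, equal to $1$ on $(0,M\delta]$ and to $0$ on $[2M\delta,\infty)$. Put

$$\varphi_v(y)=(\chi\psi_v)(\delta e^{-y}),\qquad h_v=\nu*\varphi_v,$$

where $\chi\psi_v$ is understood to be $0$ beyond $2M\delta$. By (5) and (6), Lemma 4 applies. In case (i), $\varphi_v$ is bounded. In case (ii), $\varphi_v(y)=o(e^y)$ by continuity of $f$ at $x_0$.

The functions $h_v^-$ are supported in one compact interval. They are bounded uniformly in $v\in U$, because $f$ is bounded on the ball under consideration. Hence $h_v^-(y)\le Ce^{-(1+\eta)y}$ with $C$ independent of $v$. By Lemma 4 and (10),

$$\varphi_v(y)\ge-C\hat\mu(1+\eta)\,e^{-(1+\eta)y}.$$

This gives (7), hence (3), and Lemma 1 gives admissibility.

**Necessity.** Let $D$ be admissible for Lipschitz functions, and take $X=\mathbb R$. If $P(r)=0$ with $1<r<2$, then

$$f(x)=x^2-|x|^r \tag{12}$$

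has $f'(0)=0$ and $Df(x)=2x^2$, but no minimum at $0$. So (P1) holds, and in particular $P(1)\ge0$.

Suppose that some node is negative, and put $P_-(z)=\sum_{b_j<0}a_j|b_j|^z$. By (1), $2P_-(1)=P(1)\ge0$. Choose $r\in(1,2)$ with $P_-(r)\ne0$, and let

$$f(x)=-x^2\quad(x\ge0),\qquad f(x)=|x|+P_-(r)|x|^r\quad(x<0).$$

Then $f'_-(0,-1)=1$ and $f'_-(0,1)=0$. For $x>0$,

$$Df(x)=P_-(1)x+P_-(r)^2x^r+O(x^2),$$

so $f''_D(0,1)=+\infty$. This contradicts admissibility. Hence the nodes are positive.

Suppose that (P2) fails. For a real trigonometric polynomial $p$, the function $f(x)=x^2p(\log|x|)$ is of class $C^{1,1}$, and $f'(0)=0$. Also $Df(x)=x^2\tilde p(\log|x|)$, where $\tilde p$ arises from $p$ by multiplying the coefficient of $e^{i\theta s}$ by $P(2+i\theta)$. By almost periodicity, $f$ contradicts admissibility as soon as $p(0)<0$ and $\inf\tilde p>0$.

If $P(2+i\theta)=0$ for some real $\theta$, take $p(s)=1-2\cos\theta s$, for which $\tilde p=2$. Otherwise there are real $\theta_k$, complex $c_k$ and $\varepsilon>0$ such that the real polynomial

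$$p(s)=\varepsilon+\sum_{k,l}\frac{c_k\bar c_l\,e^{i(\theta_k-\theta_l)s}}{P(2+i(\theta_k-\theta_l))}$$

has $p(0)<0$. Here $\tilde p(s)=2\varepsilon+|\sum c_ke^{i\theta_ks}|^2\ge2\varepsilon$. Thus (P2) is necessary.

Finally, Lemma 5 shows that (P3) is necessary in (ii). $\square$

The substitution used in [4, Remark 8] carries the result to higher orders.

**Corollary 1.** *Let $n\ge2$, and let $\Delta g(x)=\sum a_jg(b_jx)$ have positive nodes and a symbol with $P(n-1)=0<P(n)$. In the test, replace the quotients $g(tv)/t$ and $Dg(tv)/t^2$ by $g(tv)/t^{n-1}$ and $\Delta g(tv)/t^n$. The new test implies a strict local minimum for all continuous $f$ with $g(x)=O(\|x\|^{n-1})$ if and only if $P>0$ on $(n-1,n]$ and $1/P(n+iy)$ is finite and positive definite.*

*Proof.* Apply Theorem 1(i) to $g(x)/\|x\|^{n-2}$, extended by $0$ at the origin, and to the difference with symbol $2P(z+n-2)/P(n)$. This substitution is a bijection between the two classes of functions. It preserves strict minimality and the signs of the two lower limits. $\square$

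## 4 Examples

Call $D$ a *Jensen difference* if its nodes are positive and exactly one coefficient is positive. Call it *normalized* if that coefficient, denoted by $a(D)$, belongs to the node $1$. Summing over the remaining nodes, we then have

$$Dg(x)=a(D)\Big(g(x)-\sum w_j\frac{g(b_jx)}{b_j}\Big), \tag{13}$$

where

$$w_j>0,\qquad \sum w_j=1,\qquad \sum w_jb_j=1-\frac2{a(D)} .$$

A single Jensen difference can be normalized by passing to $\lambda^{-2}Dg(\lambda x)$. This changes neither $f''_D$ nor (P1)–(P3).

The symbol $a(D)(1-\sum w_jb_j^{z-1})$ of (13) is concave on the real line, which gives (P1) and (P3). Expanding its reciprocal in a geometric series gives (P2).

**Example 1 (at most three nodes).** *Let $D$ have at most three nodes and not be a Jensen difference. Then $D$ is admissible for Lipschitz functions if and only if it has nodes $0<b_1<b_2<b_3$, its coefficients have the signs $+,-,+$, the number*

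$$N=\frac{\log(b_3/b_1)}{\log(b_3/b_2)}$$

*is an integer, and $P'(1)\ge0$. For continuous functions, replace the last inequality by $P(0)\le0$.*

By Theorem 1 we may assume that the nodes are positive. Then there are three of them, and two coefficients are positive. By Descartes' rule for exponential sums, the number of real zeros of $P$, with multiplicities, is at most the number of sign changes. The signs $+,+,-$ would therefore give $P(2)<0$. The signs $-,+,+$ give $P>0$ on $(1,\infty)$, so (P2) fails by Lemma 2.

With the signs $+,-,+$, the symbol has exactly two real zeros $1$ and $r$, possibly equal. It is negative between them and positive outside, so $r<2$. Thus (P1) means $r\le1$, that is $P'(1)\ge0$. Properties (P1) and (P3) together mean $r\le0$, that is $P(0)\le0$.

Let $r\le1$ and $\xi=(b_2/b_3)^{z-1}$. For some $\beta>0$,

$$P(z)=a_3b_3^z\big(1-(1+\beta)\xi+\beta\xi^N\big).$$

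If $N$ is not an integer, then $\xi^N$ has the coefficient $-\beta$ in the expansion of the reciprocal of the bracket. So (P2) fails by Lemma 2. If $N$ is an integer, the bracket equals

$$(1-\xi)\big(1-\beta(\xi+\dots+\xi^{N-1})\big).$$

Both factors are positive at $z=2$. Their reciprocals are therefore geometric series with nonnegative coefficients, absolutely convergent on $\operatorname{Re}z=2$. This gives (P2).

**Example 2 (generic nodes).** *Let the nodes be positive, and let the numbers $\log(b_j/b_1)$, $j\ge2$, be linearly independent over $\mathbb Q$. Then $D$ is admissible for Lipschitz functions if and only if it is a Jensen difference.*

A positive definite function attains its largest modulus at $0$, so (P2) implies $|P(2+iy)|\ge2$. By Kronecker's theorem, $|\sum a_jb_j^2\omega_j|\ge2$ for all complex $\omega_j$ of modulus $1$.

Thus the lengths $|a_j|b_j^2$ cannot form a closed polygon, and one of them, with index $k$, exceeds the sum of the others. A suitable choice of signs $\omega_j$ gives

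$$|a_k|b_k^2-\sum_{j\ne k}|a_j|b_j^2\ \ge\ 2=\sum_ja_jb_j^2 .$$

This forces $a_k>0$ and $a_j<0$ for $j\ne k$.

**Example 3 (forward formulas).** *Let $\Delta_m$, $m\ge2$, be the difference with nodes $1,\dots,m$ that gives the second derivative exactly for polynomials of degree at most $m$. It is admissible for Lipschitz functions if and only if $m\le3$.*

Differentiating the Lagrange interpolation formula gives

$$a_j=(-1)^j\,\frac2j\binom mj\sum_{1\le i\le m,\ i\ne j}\frac1i .$$

In particular,

$$\Delta_2g(x)=g(2x)-2g(x),\qquad \Delta_3g(x)=-g(3x)+4g(2x)-5g(x)$$

are Jensen differences.

Let $m\ge4$ and suppose that (P2) holds. Let $\sigma_k$ be the sum of $a_jj^2$ over those $j$ that are odd multiples of $2^k$. Put

$$R(z)=\sum_{k=0}^K\sigma_ke^{kz},\qquad K=\lfloor\log_2m\rfloor\ge2 .$$

For real $s$, Kronecker's theorem gives a sequence $y_n(s)$ with $2^{iy_n(s)}\to e^{is}$ and $p^{iy_n(s)}\to1$ for all odd primes $p\le m$. Then

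$$P\big(2+i(y_n(s)-y_n(s'))\big)\to R(i(s-s')).$$

Since $|P(2+iy)|\ge2$, it follows that $1/R(is)$ is finite and positive definite. But $R(0)=2$ and $\sigma_1,\dots,\sigma_K>0$. So $R>0$ on an open interval containing $[0,\infty)$, and $\sigma_{K-1}>0$ contradicts Lemma 2.

## 5 Sufficient conditions, general case

We now drop continuity and let the difference vary with $t$ and $v$.

**Theorem 2.** *Let $\mathcal D$ be a family of normalized Jensen differences. Assume one of the following:*

*(i) $\sup_{D\in\mathcal D}a(D)<\infty$, and $f$ is arbitrary;*

*(ii) $\inf_{D\in\mathcal D}P_D(3)>-\infty$, and $f$ is lower semicontinuous.*

*If $x_0$ is stationary, then (3) holds. Hence $(T_{\mathcal D})$ implies (4).*

A quotient similar to the one below is used for a fixed three-term difference in [4, Theorem 27].

*Proof.* By (13),

$$P_D(3)=a(D)\Big(1-\sum w_jb_j^2\Big)\ge-a(D)M^2 .$$

So $P_D(3)$ is bounded below in both cases. Choose $\eta\in(0,1)$ with $2(1-\eta)+\eta P_D(3)\ge0$ for all $D\in\mathcal D$. From $b^{1+\eta}\le(1-\eta)b+\eta b^2$ we get

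$$a(D)\Big(1-\sum w_jb_j^{1+\eta}\Big)\ge2(1-\eta)+\eta P_D(3)\ge0. \tag{14}$$

We prove (7). Fix $v\in U$ and $\varepsilon>0$, and put

$$\omega(t)=-\psi_v(t)-(t/\delta)^{1+\eta}-\varepsilon,\qquad 0<t\le M\delta .$$

By (5), $\omega\le1$, and $\omega$ is negative near $0$ and on $[\delta,M\delta]$. Hence $L=\sup\omega(t)/t$ is finite. By (6) and (14), for every $t<\delta$ there is $D\in\mathcal D$ with

$$\frac{\omega(t)}t\le\sum w_j\frac{\omega(b_jt)}t\le L\sum w_jb_j=L\Big(1-\frac2{a(D)}\Big). \tag{15}$$

Suppose that $L>0$. In case (i), taking the supremum in (15) gives $L\le L(1-2/\sup a(D))$, which is impossible. In case (ii), $\omega(t)/t$ is upper semicontinuous and so attains the value $L$ at some $t<\delta$. This again contradicts (15).

Therefore $\omega\le0$. Letting $\varepsilon\to0$ gives $\psi_v(t)\ge-(t/\delta)^{1+\eta}$, which is (7). $\square$

The family may also depend on the direction. Indeed, (3) then still gives $d^2f(x_0,u)>0$ for every $u\in S$ with $f'_-(x_0,u)=0$, and the sequence argument of Lemma 1 gives quadratic growth. Since $a(\Gamma_\gamma)=2/(1-\gamma)$, case (i) contains both sufficient conditions of [6].

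The next theorem shows that no further differences can be added to the family of [6].

**Theorem 3.** *Let $\mathcal D$ be a family that contains $\mathcal G_q$ for some $q>0$.*

*(i) $\mathcal D$ is admissible for all functions if and only if it consists of normalized Jensen differences and $\sup_{D\in\mathcal D}a(D)<\infty$.*

*(ii) $\mathcal D$ is admissible for lower semicontinuous functions if and only if it consists of normalized Jensen differences and $\inf_{D\in\mathcal D}P_D(3)>-\infty$. The same criterion holds for continuous functions and for Lipschitz functions.*

*Proof.* Sufficiency is Theorem 2. For necessity we construct functions on $\mathbb R$ with $f(x)=o(|x|)$ and no minimum at $0$. Such a function satisfies $(T_{\mathcal D})$ if for each $x\ne0$ some $D\in\mathcal D$ has $Df(x)\ge x^2$. The functions in Steps 1–3 are Lipschitz.

**Step 1: a positive coefficient can occur only at the node $1$.** Suppose that some $D\in\mathcal D$ has $a_k>0$ and $b_k\ne1$. Put $I_0=[1-\theta,1+\theta]$ and $I_1=[1-2\theta,1+2\theta]$. Choose $\theta,\lambda\in(0,1/2)$ so small that the intervals $\lambda^nbI_1$ are pairwise disjoint, where $n\ge1$ and $b$ runs through the set $\{1,b_1,\dots,b_m\}$.

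Take Lipschitz functions $\chi_0,\chi_1$ with values in $[0,1]$, vanishing outside $I_0$ and $I_1$ respectively, with $\chi_0(1)=1$ and $\chi_1=1$ on $I_0$. For $A>0$ put $f(x)=x^2p(x)$, where

$$p(x)=1+\sum_{n\ge1}\Big(A\chi_1\big(\lambda^{-n}x/b_k\big)-2\chi_0\big(\lambda^{-n}x\big)\Big).$$

The functions $p(x)$ and $xp'(x)$ are essentially bounded, so $f$ is Lipschitz near $0$. Also $f(\lambda^n)<0$.

If $x\in\lambda^nI_0$, then $p(b_kx)=1+A$ and $|p(b_jx)|\le1$ for $j\ne k$. So $Df(x)\ge x^2$ at all these points, provided $A$ is large. At any other $x\ne0$ we have $p(x)\ge1$, and therefore

$$\Gamma_\gamma f(x)=2x^2\,\frac{p(x)-\gamma p(\gamma x)}{1-\gamma}\ge x^2$$

for small $\gamma$. Hence $\mathcal D$ is not admissible.

**Step 2: all nodes are positive.** By Step 1 and (1), each member of an admissible family has exactly one positive coefficient, at the node $1$. If a member had a negative node, then

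$$P(1)=2\sum_{b_j<0}a_j|b_j|<0 .$$

So $P$ would vanish at some $r\in(1,2)$, and (12) would be a counterexample.

**Step 3: $P_D(3)$ is bounded below.** For $f(x)=-x^2-|x|^3$ we have $Df(x)=-2x^2-P_D(3)|x|^3$. If $\inf P_D(3)=-\infty$, then $\sup_DDf(x)=+\infty$ for every $x\ne0$, although $0$ is a strict maximizer. This completes the proof of (ii).

**Step 4: for arbitrary functions, $a(D)$ must be bounded.** Assume the conclusions of Steps 1–3, and let $a(D_k)\to\infty$ with $D_k\in\mathcal D$. The weights and nodes of $D_k$ in (13) satisfy

$$\sum w_j(1-b_j)^2=\frac{4-P_{D_k}(3)}{a(D_k)}\longrightarrow0 .$$

So for each $\theta>0$, the total weight of the nodes with $0<|b_j-1|<\theta$ tends to $1$.

Let $\Lambda=\{s_1,s_2,\dots\}$ be the multiplicative group generated by the nodes of all the $D_k$, listed without repetitions. Define

$$\omega(s_i)=(1-2^{-i})\sqrt{s_i},\qquad \omega=0\ \text{ outside }\Lambda .$$

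A small punctured neighborhood of $s_i$ contains only points of $\Lambda$ with large index. At these points $\omega$ exceeds a constant larger than $\omega(s_i)$. Since $\omega\ge0$, for each $t\in\Lambda$ the inequality

$$\omega(t)\le\sum w_j\omega(b_jt)$$

holds for $D_k$ with $k$ large. For $t\notin\Lambda$ it is trivial.

Put $f(x)=x^2-|x|\,\omega(|x|)$. Then for every $x\neq0$ there is $k$ with $D_kf(x)\ge2x^2$. However, $f(s)\le s^2-s^{3/2}/2<0$ for all $s\in\Lambda$ with $s<1/4$, and these points accumulate at $0$. This proves (i). $\square$

The symbol of $\Gamma_\gamma$ has the value $2(1+\gamma)$ at $3$. Hence $\mathcal G_1$ is admissible for lower semicontinuous functions, but not for the class of all functions.

**Corollary 2.** *Every Jensen difference is admissible for all functions. Among differences with at most three nodes, differences with generic nodes as in Example 2, and the formulas $\Delta_m$, no other difference is admissible for all functions.*

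*Proof.* The first statement is Theorem 2(i). The second follows from Examples 1–3, except for three nodes with the signs $+,-,+$. In that case the second zero $r$ of $P$ is less than $2$. Use (12) if $r>1$, and Lemma 5 if $r\le1$. $\square$

**Example 4.** *Theorem 2 recognizes minimizers that Theorem 2 of [6] does not.*

In the Euclidean plane, with $v\in S$ and $\tau=|v_2|$, put

$$f(tv)=t^2+\frac{t-t^3}\tau\quad(\tau>0),\qquad f(tv)=t^2\quad(\tau=0).$$

The origin is stationary, and $f'_-(0,(1,0))=0$. We have $\Gamma_\gamma f(tv)=2t^2-2(1+\gamma)t^3/\tau$, which is negative for every $\gamma$ when $0<\tau<t$. So $(T_{\mathcal G_q})$ fails for every $q$. On the other hand $\Delta_3f(x)=2\|x\|^2$, so $(T_{\Delta_3})$ holds.

**Example 5.** *A single difference can be admissible for all functions without being a Jensen difference.*

Let

$$Dg(x)=\tfrac1{20}\big(g(8x)-2g(4x)+4g(2x)-8g(x)\big).$$

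Then $Dg(2x)+2Dg(x)=\frac1{20}(g(16x)-16g(x))$, which is a positive multiple of $\Gamma_{1/16}g(16x)$. Hence $(T_D)$ implies $(T_{\Gamma_{1/16}})$. Thus the assumption $\mathcal D\supset\mathcal G_q$ cannot be omitted from Theorem 3.

## 6 Necessary conditions

Theorem 3 of [6] gives a necessary condition in terms of the upper limit of the forward second difference. For Borel functions it extends to more differences than the sufficient condition does.

**Theorem 4.** *Let $D$ have positive nodes and satisfy (P1). Let $f$ be Borel measurable and have a local minimum at $x_0$. If $g(tu)=o(t)$ as $t\to+0$, then*

$$\limsup_{t\to+0}\frac{Dg(tu)}{t^2}\ge0 .$$

*If (P1) fails, this conclusion is false for some Lipschitz function.*

*Proof.* Suppose the upper limit is negative. Choose $\varepsilon,\delta>0$ such that $Dg(tu)\le-\varepsilon t^2$ for $t<\delta$ and $0\le g(tu)\le t$ for $t\le M\delta$. With $t=\delta e^{-y}$, put $\varphi(y)=g(tu)/t$ if $t\le M\delta$, and $\varphi(y)=0$ otherwise. Then $0\le\varphi\le1$, $\varphi\to0$ at $+\infty$, and $(\nu*\varphi)(y)\le-\varepsilon\delta e^{-y}$ for $y>0$.

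Write $\hat\nu(z)=z^n\hat k(z)$ with $\hat k(0)\neq0$, and put $F=k*\varphi$. By (8), the functions $F,\dots,F^{(n-1)}$ are convolutions of $\varphi$ with bounded, compactly supported functions, so they tend to $0$ at $+\infty$. Integrating $(-1)^nF^{(n)}=\nu*\varphi$ from $y$ to $+\infty$, $n$ times, gives $F(y)\le-\varepsilon\delta e^{-y}$ for $y>0$.

By (P1), $\hat k>0$ on some interval $[-\eta,1+\eta]$, $\eta>0$. Take $W$ from Lemma 3 for this interval. The function $F$ is bounded and vanishes on a left half-line. Splitting the convolution integral at $0$, we obtain, for some $c_1>0$ and $y\to+\infty$,

$$0\le c_0(W*\varphi)(y)\le(W*F)(y)\le-c_1e^{-y}+O(e^{-(1+\eta)y}).$$

This is a contradiction.

If (P1) fails, then $P(r)=0$ for some $r\in(1,2)$. The function $f(x)=|x|^r-x^2$ has a strict local minimum at $0$ and $f'(0)=0$, while $Df(x)=-2x^2$. $\square$
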